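# Unsharp Lüders rules as asymptotic entropic projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostecki proved that the weak Lüders rule of a sharp measurement with finitely many outcomes is an entropic projection, by establishing a triangle equality for Araki's relative entropy. We extend this equality to settings with no conditional expectation and no invariant normal state. Let an arbitrary channel on a $W^*$-algebra be repeated a geometrically distributed number of times. The resulting state is always within one nat of minimising the distance to the approximately invariant states, and this constant is optimal. As the mean number of repetitions grows, the triangle equality becomes exact, for all fixed pairs of input states at finite distance, if and only if the channel is recurrent. This covers every unsharp Lüders measurement with two outcomes or with three commuting effects. It can fail for four commuting or three noncommuting effects. Under a finiteness assumption, we prove a corresponding limit theorem for Gaussian measurements of finitely many commuting observables with arbitrary spectra. We also derive quantum Jeffrey's rule for such observables, when the reweighting is bounded above and below.

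## 1. Introduction

Let $P_1,\dots,P_n$ be projections in a $W^*$-algebra $\mathcal N$ with sum $1$. The weak Lüders rule sends a normal state $\psi$ to $\rho=\sum_i\psi(P_i\cdot P_i)$. The main theorem of [16] says that $\rho$ is the unique minimiser of Araki's relative entropy $S(\psi\|\phi)$, there written $D_0(\phi,\psi)$, over the states $\phi$ commuting with all $P_i$. It rests on the *triangle equality*
$$S(\psi\|\phi)=S(\psi\|\rho)+S(\rho\|\phi).\tag{1.1}$$

Two basic kinds of measurement lie outside this theorem. An unsharp measurement is not idempotent, so it cannot be a projection. For an observable on a Hilbert space with no eigenvectors, such as position, no density operator commutes with the observable, so the constraint set is empty.

We show that (1.1) survives in both situations as a statement about differences of distances. For a channel $\Phi$, put
$$R_\varepsilon=\varepsilon\sum_{j\ge0}(1-\varepsilon)^j\Phi^j .$$
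For every channel and all normal states $\psi,\omega$ we prove (Theorem 4.4)
$$S(\psi\|R_\varepsilon\omega)\ \ge\ S(\psi\|R_\varepsilon\psi)+S(R_\varepsilon\psi\|R_\varepsilon\omega)-1 .$$
Our main result, Theorem 4.8, says that $\Phi$ is recurrent if and only if
$$\lim_{\varepsilon\to0}\big[S(\psi\|R_\varepsilon\omega)-S(\psi\|R_\varepsilon\psi)-S(R_\varepsilon\psi\|R_\varepsilon\omega)\big]=0\tag{1.2}$$
for all $\psi,\omega$ such that the first term is finite for some $\varepsilon$. The first two terms may diverge, and $R_\varepsilon\psi$ need not converge.

The theorem of [16] is a special case (Corollary 4.9). Theorem 4.10 applies the criterion to unsharp Lüders measurements. Section 5 treats a single Gaussian measurement of increasing resolution, and Jeffrey's rule. Section 2 describes the commutative picture, and Section 3 collects the tools.

**History of the problem.** Herbut [13] obtained the weak Lüders rule by minimising the Hilbert–Schmidt distance. The entropic derivation appears in [18] for rank one projections, in [12] for matrices, and in [16] for $W^*$-algebras.

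The strongest earlier form of (1.1) known to us is Petz's theorem for faithful normal conditional expectations [19, Theorem 5.15]. Together with the mean ergodic theorem, it handles completely positive channels that have a faithful invariant normal state. Bergh, Gao and Rahaman [3] recently deduced from it a version for operator-valued weights, and Longo [17] used the identity as an axiom for relative entropy on $C^*$-algebras. These results are all built on a conditional expectation.

For continuous spectra, Srinivas [21] defined a collapse rule through invariant means, with non-normal output states. The commutative ancestors of our limit theorems are the ratio ergodic theorems of Chacon and Ornstein [4], Báez-Duarte [2] and Hochman [14]. We know of no earlier noncommutative version of (1.2) that allows channels without invariant normal states.

## 2. The commutative case

This section is motivation only. If $\mathcal N$ is commutative, states are probability densities, and
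$$S(\psi\|R_\varepsilon\omega)-S(\psi\|R_\varepsilon\psi)=\int\psi\,\log\frac{R_\varepsilon\psi}{R_\varepsilon\omega}.$$
For a conservative Markov operator, the ratio ergodic theorem says that the quotient converges almost everywhere to the likelihood ratio of $\psi$ and $\omega$ on the invariant events. This holds even when both densities tend to zero. Once the limit is taken under the integral, one obtains (1.2).

A noncommutative algebra has no pointwise quotient. Its level sets $\{R_\varepsilon\psi>tR_\varepsilon\omega\}$ do have counterparts, namely the optimal tests between $R_\varepsilon\psi$ and $tR_\varepsilon\omega$. We will express the difference of distances through these tests, and prove that recurrence makes them asymptotically invariant.

## 3. Quantum distances and optimal tests

### 3.1. States and channels

All functionals are normal. A *state* is a positive functional of norm one, and an *effect* is an element $0\le e\le1$ of $\mathcal N$. A *channel* is a positive linear map $\Phi:\mathcal N_*\to\mathcal N_*$ that sends states to states. Complete positivity is not assumed. Inequalities between maps refer to their values on positive functionals.

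For a hermitian functional $x$, put
$$h(x)=\max\{x(e):0\le e\le1\}.$$
An effect attaining the maximum is called *optimal* for $x$. The function $h$ is nonnegative, sublinear and increasing. It satisfies
$$h(-x)=h(x)-x(1),\qquad \|x\|=h(x)+h(-x),\qquad h(\Phi x)\le h(x).$$

### 3.2. Quantum distances

We use the following standard properties of Araki's relative entropy of positive functionals [1], [19, Chapter 5]. It is jointly convex, lower semicontinuous, and decreasing in its second argument. For $\lambda,\mu>0$,
$$S(\lambda\alpha\|\mu\beta)=\lambda S(\alpha\|\beta)+\lambda\alpha(1)\log(\lambda/\mu).$$
These properties imply, for states,
$$\lim_{c\downarrow0}S(\psi\|(1-c)\phi+c\rho)=S(\psi\|\phi).\tag{3.1}$$
Donald's identity [8] states that, for a finite sum $\alpha=\sum_i\alpha_i$ of positive functionals,
$$\sum_iS(\alpha_i\|\beta)=S(\alpha\|\beta)+\sum_iS(\alpha_i\|\alpha).\tag{3.2}$$

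Put $D(\alpha\|\beta)=S(\alpha\|\beta)-\alpha(1)+\beta(1)$. Frenkel's formula [10], proved for arbitrary $W^*$-algebras in [7, Section 3.3] and [15, Theorem 6.5], reads
$$D(\alpha\|\beta)=\int_0^1h(t\beta-\alpha)\frac{dt}t+\int_1^\infty h(\alpha-t\beta)\frac{dt}t.\tag{3.3}$$
Both (3.2) and (3.3) allow the value $+\infty$.

If $-c\alpha\le v\le c\alpha$ and $|s|\le1/(2c)$, then
$$D(\alpha+sv\|\alpha)\le4c\|v\|s^2.\tag{3.4}$$
Indeed, the corresponding values of $h$ in (3.3) are at most $|s|\,\|v\|$, and they vanish for $|t-1|\ge c|s|$.

Part (b) of the next lemma is a form of the layer cake formula of Cheng and Liu [6], whose connection with (3.3) is established in [5].

**Lemma 3.1.** *Let $S(\alpha\|\beta)<\infty$, and let $e_t$ be optimal for $\alpha-t\beta$, $t>0$. On the cone of positive functionals $\chi$ dominated by a multiple of $\alpha$, put $L(\chi)=S(\chi\|\beta)-S(\chi\|\alpha)$. Then:*

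*(a) $L$ is finite, additive and positively homogeneous.*

*(b) The function $t\mapsto\chi(e_t)$ is Lebesgue measurable, and*
$$L(\chi)=\int_0^\infty\big(\chi(e_t)-\chi(1)\mathbf 1_{t<1}\big)\frac{dt}t .$$

*(c) One has*
$$\int_0^\infty\big[h(\alpha+\chi-t\beta)-(\alpha+\chi-t\beta)(e_t)\big]\frac{dt}t=D(\alpha+\chi\|\alpha).$$

*Proof.* Let $\chi\le c\alpha$. Finiteness follows from (3.2) applied to $c\alpha=\chi+(c\alpha-\chi)$. Subtracting the instances of (3.2) with reference functionals $\beta$ and $\alpha$ gives additivity, and scaling gives homogeneity.

By (a), for $s\ge-1/c$,
$$D(\alpha+s\chi\|\beta)=D(\alpha\|\beta)+sL(\chi)+D(\alpha+s\chi\|\alpha).\tag{3.5}$$
By (3.4), this function of $s$ has derivative $L(\chi)$ at zero. By (3.3), it is the integral against $dt/t$ of the convex functions
$$f_t(s)=h(\alpha+s\chi-t\beta)-\mathbf 1_{t<1}\,(\alpha+s\chi-t\beta)(1).$$
Difference quotients of convex functions are monotone. Hence the left and right derivatives of $f_t$ at zero both integrate to $L(\chi)$, and so they agree for almost every $t$.

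The number $\chi(e_t)-\chi(1)\mathbf 1_{t<1}$ is a subgradient of $f_t$ at zero, so it equals $f_t'(0)$ almost everywhere. This proves (b). The bracket in (c) equals $f_t(1)-f_t(0)-f_t'(0)$ almost everywhere, so (c) follows from (3.5) with $s=1$. ∎

### 3.3. Invariant observables

Let $F$ be the space of self-adjoint elements fixed by $\Phi^*$. Define $h_F$ as $h$, using only effects in $F$. For states, define $S_F(\psi\|\omega)$ by the right side of (3.3) with $h_F$ in place of $h$.

Then $0\le S_F\le S$, and $S_F(\psi\|\omega)=0$ exactly when $\psi=\omega$ on $F$. If $F+iF$ is a $W^*$-subalgebra, $S_F$ is Araki's relative entropy of the restrictions to it.

## 4. Repeated measurements as entropic projections

**Definition 4.1.** For a channel $\Phi$ and $0<\varepsilon\le1$, put
$$G_\varepsilon=\sum_{j\ge0}(1-\varepsilon)^j\Phi^j,\qquad R_\varepsilon=\varepsilon G_\varepsilon,\qquad \Delta_\varepsilon(\psi,\omega)=S(\psi\|R_\varepsilon\omega)-S(\psi\|R_\varepsilon\psi).$$
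A pair of states $(\psi,\omega)$ is *admissible* if $S(\psi\|R_\eta\omega)<\infty$ for some $\eta\in(0,1]$.

Since $R_\varepsilon\psi\ge\varepsilon\psi$, the subtracted term is finite. For a pair that is not admissible, $\Delta_\varepsilon=+\infty$ for all $\varepsilon$.

The inverse of $G_\varepsilon$ is $\mathrm{id}-(1-\varepsilon)\Phi$. So the states $R_\varepsilon\omega$ form exactly the set of approximately invariant states
$$\mathcal Q_\varepsilon=\{\phi\text{ a state}:(1-\varepsilon)\Phi\phi\le\phi\}.$$
As $\varepsilon\to0$, these sets decrease to the possibly empty set $\mathcal Q$ of invariant states.

**Definition 4.2.** A state $\psi$ is *recurrent* if $\sum_j(\Phi^j\psi)(e)=\infty$ for every effect $e$ with $\psi(e)>0$. The channel is *recurrent* if all states are. This is a discrete-time form of the recurrence studied by Fagnola and Rebolledo [9].

The first assertion of the following lemma adapts Hopf's maximal ergodic lemma; compare [11, 20].

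**Lemma 4.3.** *Let $x$ be hermitian.*

*(a) If $e$ is optimal for $R_\varepsilon x$ and $\varepsilon\le\eta\le1$, then $(R_\eta x)(e)\ge h(R_\varepsilon x)\ge h_F(x)$. In particular, $x(e)\ge h(R_\varepsilon x)$.*

*(b) $h(R_\varepsilon x)\to h_F(x)$ as $\varepsilon\to0$. Hence $\|R_\varepsilon x\|\to0$ if and only if $x$ vanishes on $F$.*

*(c) $R_\varepsilon R_\eta\le2R_\varepsilon$ for $\varepsilon\le\eta/2$.*

*Proof.* (a) The resolvent identity reads $G_\eta=G_\varepsilon-(1-\varepsilon/\eta)\Phi R_\eta G_\varepsilon$. Since $\Phi R_\eta$ is a channel,
$$(G_\eta x)(e)\ge h(G_\varepsilon x)-(1-\varepsilon/\eta)h(G_\varepsilon x).$$
Multiplying by $\eta$ gives the first inequality. The second holds because $R_\varepsilon x=x$ on $F$. The last assertion is the case $\eta=1$.

(b) Let $e_\varepsilon$ be optimal for $R_\varepsilon x$, and put $a_\varepsilon=R_\varepsilon^*e_\varepsilon$. These effects satisfy $x(a_\varepsilon)=h(R_\varepsilon x)$ and $\|\Phi^*a_\varepsilon-a_\varepsilon\|\le2\varepsilon$. Their weak\* cluster points lie in $F$, so $\limsup h(R_\varepsilon x)\le h_F(x)$. Now use (a).

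(c) The coefficient of $\Phi^n$ in $G_\varepsilon R_\eta$ is
$$\eta\sum_{j\le n}(1-\eta)^j(1-\varepsilon)^{n-j}\le\frac{\eta}{\eta-\varepsilon}(1-\varepsilon)^n.\qquad∎$$

From now on, $e_{\varepsilon,t}$ denotes an optimal effect for $R_\varepsilon(\psi-t\omega)$. If $S(R_\varepsilon\psi\|R_\varepsilon\omega)<\infty$, Lemma 3.1(b) with $\chi=\psi$ gives
$$\Delta_\varepsilon(\psi,\omega)=\int_0^\infty\big(\psi(e_{\varepsilon,t})-\mathbf 1_{t<1}\big)\frac{dt}t.\tag{4.1}$$

**Theorem 4.4.** *For every channel, every $\varepsilon\in(0,1]$, every state $\psi$ and every $\phi\in\mathcal Q_\varepsilon$,*
$$S(\psi\|\phi)\ge S(\psi\|R_\varepsilon\psi)+S(R_\varepsilon\psi\|\phi)-1.$$
*No smaller universal constant can replace $1$.*

*Proof.* Write $\phi=R_\varepsilon\omega$. By (3.1) we may replace $\omega$ by $(1-c)\omega+c\psi$, and so assume that (4.1) applies. Lemma 4.3(a) gives $\psi(e_{\varepsilon,t})\ge h(R_\varepsilon\psi-t\phi)$. For $t<1$ we also have
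$$h(R_\varepsilon\psi-t\phi)-1=h(t\phi-R_\varepsilon\psi)-t.$$
Inserting these into (4.1) and using (3.3) proves the inequality.

For optimality, let $\Phi$ be the right shift on $\ell^1(\mathbb N)$, let $\omega=\delta_1$, and let $\psi$ be uniform on $\{1,\dots,m\}$. As $\varepsilon\to0$, we get $\Delta_\varepsilon(\psi,\omega)\to m^{-1}\sum_{j\le m}\log(j/m)$. This tends to $-1$ as $m\to\infty$. ∎

We now show that recurrence removes the error term in the limit.

**Lemma 4.5.** *If $\psi$ is recurrent and $y>0$, then $h(\psi-yG_\varepsilon\psi)\to0$ as $\varepsilon\to0$.*

*Proof.* This quantity decreases as $\varepsilon$ decreases. Suppose it stays above $c>0$. The sets of effects satisfying $\psi(e)-y(G_\varepsilon\psi)(e)\ge c$ are then nonempty, weak\* compact and nested. A common element has $\psi(e)\ge c$ and $\sum_j(\Phi^j\psi)(e)\le1/y$. This contradicts recurrence. ∎

**Proposition 4.6.** *Let $\psi$ and $\omega$ be recurrent, and let $\chi=\Phi^j\psi$ or $\chi=\Phi^j\omega$ for some $j\ge0$. Then, with $t=s/(1-s)$,*
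$$\lim_{\varepsilon\to0}\int_0^1\big|(\Phi\chi-\chi)(e_{\varepsilon,t})\big|\,ds=0.$$

*Proof.* Fix $M>0$ and let $\varepsilon\le1/2$. Put
$$\alpha=G_\varepsilon(2\psi+\omega),\qquad\beta=G_\varepsilon(\psi+\omega),\qquad x_s=(1-s)\psi-s\omega.$$
Then $\alpha\le2\beta$, and $e=e_{\varepsilon,t}$ is optimal for $G_\varepsilon x_s=\alpha-(1+s)\beta$. Both $\chi$ and $\Phi\chi$ are dominated by multiples of $\alpha$. So Lemma 3.1 applies, and the integrand is measurable. Define
$$d_\varepsilon(s)=h(G_\varepsilon x_s+M\chi)-(G_\varepsilon x_s+M\chi)(e)\ge0.$$
Lemma 3.1(c) and (3.3) give
$$\int_0^1\frac{d_\varepsilon(s)}{1+s}\,ds\le D(\alpha+M\chi\|\alpha)=\int_0^\infty\frac{h(M\chi-y\alpha)}{1+y}\,dy.$$

If $\chi=\Phi^j\psi$, then $\alpha\ge2^{-j}\Phi^jG_\varepsilon\psi$, and therefore
$$h(M\chi-y\alpha)\le h(M\psi-2^{-j}yG_\varepsilon\psi).$$
The right side is at most $M$, vanishes for $y\ge2^jM$, and tends to zero by Lemma 4.5. The case $\chi=\Phi^j\omega$ is the same. Thus $\int_0^1d_\varepsilon\,ds\to0$.

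For any hermitian $z$ we have $h(z)\ge(1-\varepsilon)(\Phi z)(e)$. Take $z=G_\varepsilon x_s+M\chi$ and use $(1-\varepsilon)\Phi G_\varepsilon=G_\varepsilon-\mathrm{id}$. This gives
$$d_\varepsilon(s)\ge-x_s(e)+M(\Phi\chi-\chi)(e)-M\varepsilon.$$
Since $x_s(e)\le1$,
$$(\Phi\chi-\chi)(e)\le\varepsilon+\frac{1+d_\varepsilon(s)}M.$$
Letting $\varepsilon\to0$ and then $M\to\infty$ shows that the integral of the positive part of $(\Phi\chi-\chi)(e)$ tends to zero.

Finally, $1-e$ is optimal for $-G_\varepsilon x_s$. Repeat the argument with $(\psi,\omega,s,e)$ replaced by $(\omega,\psi,1-s,1-e)$. Since $(\Phi\chi-\chi)(1)=0$, this controls the negative part. ∎

**Proposition 4.7.** *If $(\psi,\omega)$ is an admissible pair of recurrent states, then*
$$\lim_{\varepsilon\to0}\Delta_\varepsilon(\psi,\omega)=\lim_{\varepsilon\to0}S(R_\varepsilon\psi\|R_\varepsilon\omega)=S_F(\psi\|\omega)<\infty.$$

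*Proof.* Choose $\eta$ such that $\omega_0=R_\eta\omega$ has $S(\psi\|\omega_0)<\infty$, and let $\varepsilon\le\eta/2$. By Lemma 4.3(c),
$$h(R_\varepsilon\psi-tR_\varepsilon\omega)\le h(\psi-\tfrac t2\omega_0).$$
The right side is integrable against $dt/t$ on $(1,\infty)$. On $(0,1)$ we have $h(tR_\varepsilon\omega-R_\varepsilon\psi)\le t$. By (3.3), Lemma 4.3(b) and dominated convergence, $S(R_\varepsilon\psi\|R_\varepsilon\omega)$ is finite and tends to $S_F(\psi\|\omega)<\infty$. In particular, (4.1) applies.

*Domination in (4.1).* For $t<1$, Lemma 4.3(a) gives $1-t\le\psi(e_{\varepsilon,t})\le1$. For $t>1$, it gives $R_\eta(\psi-t\omega)(e_{\varepsilon,t})\ge0$, so $\omega_0(e_{\varepsilon,t})\le1/t$. Consequently
$$0\le\psi(e_{\varepsilon,t})\le h(\psi-\sqrt t\,\omega_0)+t^{-1/2}.$$
These bounds give an integrable majorant that does not depend on $\varepsilon$.

*The limit of the integrand.* Put $n(t)=h_F(\psi-t\omega)$. This function is convex and Lipschitz, and $n(0)=1$. It decreases to zero, because $S_F(\psi\|\omega)<\infty$.

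Take any sequence $\varepsilon_k\to0$. By Proposition 4.6 and a diagonal argument, we may pass to a subsequence such that, for almost every $t$,
$$(\Phi\chi-\chi)(e_{\varepsilon_k,t})\to0\qquad\text{for all }\chi\in\{\Phi^j\psi,\Phi^j\omega:j\ge0\}.$$
Fix such a $t$ at which $n$ is differentiable. Let $e$ be any weak\* cluster point of $(e_{\varepsilon_k,t})_k$. Then $(\Phi^j\psi)(e)=\psi(e)$ and $(\Phi^j\omega)(e)=\omega(e)$ for all $j$. For every $r\ge0$ and every $\varepsilon$, it follows that
$$\psi(e)-r\omega(e)=R_\varepsilon(\psi-r\omega)(e)\le h(R_\varepsilon(\psi-r\omega)).$$
By Lemma 4.3(b), $\psi(e)-r\omega(e)\le n(r)$. At $r=t$ the opposite inequality holds by Lemma 4.3(a). So this affine function of $r$ is the tangent to $n$ at $t$, and $\psi(e)=n(t)-tn'(t)$. As $e$ was an arbitrary cluster point,
$$\psi(e_{\varepsilon_k,t})\to n(t)-tn'(t).$$

*Integration.* Since $-\int_0^\infty n'\,dt=1$, dominated convergence gives
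$$\Delta_{\varepsilon_k}(\psi,\omega)\to\int_0^1\big(n(t)-1+t\big)\frac{dt}t+\int_1^\infty n(t)\frac{dt}t=S_F(\psi\|\omega).$$
Every sequence tending to zero has a subsequence with this limit, which proves the claim. ∎

**Theorem 4.8.** *For a channel $\Phi$ on an arbitrary $W^*$-algebra, the following are equivalent.*

*(i) $\Phi$ is recurrent.*

*(ii) The asymptotic triangle equality (1.2) holds for every admissible pair.*

*(iii) $\liminf_{\varepsilon\to0}\Delta_\varepsilon(\psi,\omega)\ge0$ for all states $\psi,\omega$.*

*Under these conditions, $\Delta_\varepsilon(\psi,\omega)\to S_F(\psi\|\omega)$ for every admissible pair. This limit is zero if and only if $\|R_\varepsilon\omega-R_\varepsilon\psi\|\to0$.*

Thus, among the families $(R_\varepsilon\omega)_\varepsilon$, the family $(R_\varepsilon\psi)_\varepsilon$ is asymptotically the closest to $\psi$, uniquely up to an error that vanishes in norm.

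*Proof.* Proposition 4.7 and Lemma 4.3(b) give (i)⇒(ii) and the final assertions. Positivity of $S$ gives (ii)⇒(iii).

Suppose (i) fails. Then there are a state $\omega$ and an effect $a$ with
$$m=\omega(a)>0,\qquad U=\sum_j(\Phi^j\omega)(a)<\infty.$$
For $\varepsilon<1$ put $\psi=\frac12(\omega+\Phi\omega)$, $\alpha=G_\varepsilon\omega$ and $\beta=\alpha-\frac12\omega$. Then $\alpha/2\le\beta\le\alpha$, and
$$(1-\varepsilon)G_\varepsilon\psi=\tfrac12\big((1-\varepsilon)\alpha+\alpha-\omega\big)\le\beta.$$
With $L$ as in Lemma 3.1, this gives $\Delta_\varepsilon(\psi,\omega)\le-L(\psi)-\log(1-\varepsilon)$. The functional $L$ is additive, and it is nonnegative because $\beta\le\alpha$. Hence
$$L(\psi)\ge L(\omega/2)=L(\alpha)-L(\beta)=S(\alpha\|\beta)+S(\beta\|\alpha).$$
By monotonicity of $S$ under the measurement $\{a,1-a\}$, the last sum is at least
$$\big(\alpha(a)-\beta(a)\big)\log\frac{\alpha(a)}{\beta(a)}\ge\frac{m^2}{4U}.$$
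So $\limsup\Delta_\varepsilon(\psi,\omega)<0$, and (iii) fails. ∎

When an invariant state lies at finite distance, the equality is exact. For completely positive channels, the following corollary is essentially the known consequence of Petz's theorem mentioned in Section 1.

**Corollary 4.9.** *Let $\Phi$ be any channel, and suppose $S(\psi\|\phi_0)<\infty$ for some $\phi_0\in\mathcal Q$. Then $R_\varepsilon\psi$ converges in norm to a state $\rho\in\mathcal Q$, and (1.1) holds for all $\phi\in\mathcal Q$. In particular, $\rho$ is the unique minimiser of $S(\psi\|\cdot)$ on $\mathcal Q$.*

*Proof.* For every effect $e$ we have $(R_\varepsilon\psi)(e)\le t\phi_0(e)+h(\psi-t\phi_0)$. The last term tends to zero as $t\to\infty$. So any weak\* cluster point $\rho$ of $R_\varepsilon\psi$ in $\mathcal N^*$ is normal. It is invariant and agrees with $\psi$ on $F$. Lemma 4.3(b) then gives $R_\varepsilon\psi\to\rho$ in norm, and $S_F(\psi\|\phi)=S(\rho\|\phi)$ for $\phi\in\mathcal Q$.

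Let $q$ be the support of $\rho$. Invariance of $\rho$ gives $\Phi^*q\ge q$. The positive element $\Phi^*q-q$ is annihilated by $\phi_0$. It is therefore annihilated by each $\Phi^j\psi$, because $S(\Phi^j\psi\|\phi_0)<\infty$. Hence $\psi(q)=\rho(q)=1$. So $\psi(e)>0$ implies $\rho(e)>0$, which shows that $\psi$ is recurrent. Invariant states are clearly recurrent.

For $\phi\in\mathcal Q$ with $S(\psi\|\phi)<\infty$, Proposition 4.7 now gives
$$S(\psi\|\phi)=\lim_{\varepsilon\to0}S(\psi\|R_\varepsilon\psi)+S(\rho\|\phi).$$
Taking $\phi=\phi_0$ and using lower semicontinuity shows that $S(\psi\|\rho)<\infty$. Taking $\phi=\rho$ then identifies the limit as $S(\psi\|\rho)$. The remaining $\phi\in\mathcal Q$ are covered by (3.1). ∎

For $\Phi\psi=\sum_{i=1}^n\psi(P_i\cdot P_i)$ we have $\psi\le n\Phi\psi$ and $\rho=\Phi\psi$. This is the main theorem of [16].

For effects $E_1,\dots,E_m$ with sum $1$, the *unsharp Lüders rule* is the channel
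$$\Phi\psi=\sum_i\psi(A_i\cdot A_i),\qquad A_i=E_i^{1/2}.$$

**Theorem 4.10.** *If $m=2$, or if $m=3$ and the effects commute, the unsharp Lüders rule satisfies the conditions of Theorem 4.8 on every $W^*$-algebra. In these cases $F+iF=\{E_1,\dots,E_m\}'\cap\mathcal N$. The conditions fail for some four commuting effects, and for some three noncommuting effects.*

*Proof.* Adding a zero effect reduces $m=2$ to three commuting effects. Represent $\mathcal N$ on a Hilbert space $\mathcal H$. For even $n$, define $W:\mathcal H\to(\mathbb C^3)^{\otimes n}\otimes\mathcal H$ by
$$W=\sum_{i_1,\dots,i_n}|i_1\dots i_n\rangle\otimes A_{i_1}\cdots A_{i_n}.$$
Then $\Phi^{*n}(a)=W^*(1\otimes a)W$.

Let $v=\int_{S^2}y^{\otimes n}dy$, with normalised surface measure. For every unit vector $z\in\mathbb R^3$ we have $\int(y\cdot z)^ndy=1/(n+1)$. Hence $\|v\|^2=1/(n+1)$. By joint functional calculus and $\sum A_i^2=1$,
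$$(\langle v|\otimes1)W=\int_{S^2}\Big(\sum_iy_iA_i\Big)^ndy=\frac1{n+1}.$$
For $a\ge0$ we have $1\otimes a\ge\|v\|^{-2}|v\rangle\langle v|\otimes a$, so $\Phi^{*n}(a)\ge a/(n+1)$. Summing over even $n$ proves recurrence.

If $a\in F$, then
$$b=\Phi^*(a^2)-a^2=\sum_i[A_i,a]^*[A_i,a]\ge0.$$
The partial sums of $\sum_j\Phi^{*j}(b)$ telescope and are bounded. Recurrence forces $b=0$, so $a$ commutes with the effects. The converse inclusion is clear.

For the first counterexample, let $\Omega$ be the positive orthant of $S^3$ with normalised surface measure. Let $A_i$ be multiplication by $y_i$ on $L^2(\Omega)$. Let $\psi$ be the vector state of the constant function, with support $P$. Since $\Omega$ has dimension three,
$$\sum_j(\Phi^j\psi)(P)=\iint\frac{dy\,dz}{1-y\cdot z}=\iint\frac{2\,dy\,dz}{|y-z|^2}<\infty.$$

For the second, let $u_1,u_2$ be the generators of the nonamenable group $\mathbb Z_2*\mathbb Z_3$ in its regular representation, and let $\mathcal N$ consist of all bounded operators. Put $E_i=f_i(u_i)$ for $i=1,2$, with $f_i$ injective and valued in $[0,\frac12]$. Put $E_3=1-E_1-E_2$. On Hilbert–Schmidt operators, $Kz=\sum_iA_izA_i$ is a positive operator, and
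$$\langle z,z-Kz\rangle=\tfrac12\sum_i\|[A_i,z]\|_2^2 .$$
Each $u_i$ is a polynomial in $A_i$. So $\|K\|=1$ would give almost invariant unit vectors for the conjugation representation. That representation is a multiple of the regular one, so this would contradict nonamenability. Hence $\|K\|<1$, and $\sum_j\operatorname{tr}(PK^jP)<\infty$ for every rank one projection $P$. ∎

## 5. Gaussian measurements and Jeffrey's rule

Let $X=(X_1,\dots,X_d)$ be strongly commuting self-adjoint operators affiliated with $\mathcal N$, with arbitrary spectra. Let $\mathcal N_X$ be the subalgebra of elements commuting with their spectral projections. In this section $F$ is the self-adjoint part of $\mathcal N_X$.

Theorem 4.10 already applies to $X$: take the two effects $f(X)$ and $1-f(X)$, with $f:\mathbb R^d\to[0,1]$ injective and Borel. We now treat a single measurement of increasing resolution. Put
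$$\tau_u\psi=\psi(e^{iu\cdot X}\cdot e^{-iu\cdot X}),\qquad\Lambda_T\psi=\int_{\mathbb R^d}k_T(u)\,\tau_u\psi\,du,$$
where $k_T$ is the centred Gaussian density with covariance $T^2I$. By Fourier transformation,
$$\Lambda_T\psi=\int\psi\big(g(X-y)\cdot g(X-y)\big)\,dy,\qquad g=k_{1/(2T)}^{1/2}.$$
So $\Lambda_T$ is the unsharp Lüders rule for measuring $X$ with Gaussian error $1/(2T)$. We have
$$\Lambda_T\Lambda_U=\Lambda_{\sqrt{T^2+U^2}},\qquad\Lambda_T\le(U/T)^d\Lambda_U\quad(T\le U).$$

Since $\|\tau_u\Lambda_T-\Lambda_T\|\to0$ for each $u$, the proof of Lemma 4.3(b) gives
$$h(\Lambda_Tx)\to h_F(x)\qquad(T\to\infty).\tag{5.1}$$

**Lemma 5.1.** *Let $\psi,\omega$ be states with $S(\psi\|\omega)<\infty$. Let $\chi_T\le c\Lambda_T\psi$ be states that agree with $\psi$ on $F$, with $c$ independent of $T$. Then, as $T\to\infty$,*
$$S(\chi_T\|\Lambda_T\omega)-S(\chi_T\|\Lambda_T\psi)\to S_F(\psi\|\omega).$$

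*Proof.* Use Lemma 3.1 with $\alpha=\Lambda_T\psi$ and $\beta=\Lambda_T\omega$. By (3.3), (5.1) and dominated convergence, $L(\alpha)=S(\alpha\|\beta)\to S_F(\psi\|\omega)$.

For $|s|\le1/(2c)$, the state $\gamma=\alpha+s(\chi_T-\alpha)$ agrees with $\psi$ on $F$. By (3.4),
$$S_F(\psi\|\omega)\le S(\gamma\|\beta)\le8cs^2+L(\alpha)+s\big(L(\chi_T)-L(\alpha)\big).$$
Using both signs of $s$ gives $\limsup_T|L(\chi_T)-L(\alpha)|\le8c|s|$. Now let $s\to0$. ∎

**Theorem 5.2.** *Let $\psi,\omega$ be states such that $S(\psi\|\Lambda_{T_0}\psi)$ and $S(\psi\|\Lambda_{T_0}\omega)$ are finite for some $T_0>0$. Then*
$$\lim_{T\to\infty}\big[S(\psi\|\Lambda_T\omega)-S(\psi\|\Lambda_T\psi)\big]=S(\psi|_{\mathcal N_X}\,\|\,\omega|_{\mathcal N_X}).$$
*The limit is zero if and only if $\|\Lambda_T\omega-\Lambda_T\psi\|\to0$. If $S(\psi\|\omega)<\infty$, the limit also equals $\lim_TS(\Lambda_T\psi\|\Lambda_T\omega)$.*

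*Proof.* The last two assertions follow from the first, by (5.1) and by Lemma 5.1 with $\chi_T=\Lambda_T\psi$.

Fix $0<\eta\le1$, put $\theta=1+\eta$, and let $T\ge T_0$. Write $\operatorname{av}$ for the average over the ball $|v|\le\eta T$. Put
$$\bar\psi=\operatorname{av}\tau_v\psi,\qquad I=\operatorname{av}S(\tau_v\psi\|\bar\psi).$$
Below, $C$ and $c$ are positive constants depending only on $d$.

*Step 1: replacing $\psi$ by $\bar\psi$.* For every state $\beta$,
$$\operatorname{av}S(\tau_v\psi\|\beta)=I+S(\bar\psi\|\beta).$$
To see this, partition the ball into finitely many small cells and apply (3.2) to the cell averages of $\tau_v\psi$. As the mesh tends to zero, the two sums converge to the corresponding integrals. Convexity gives the upper bounds. Norm continuity of $v\mapsto\tau_v\psi$, lower semicontinuity and Fatou's lemma give the lower bounds.

For $0<a<b$, the maximum over $u$ of $k_a(u-v)/k_b(u)$ is $(b/a)^d\exp\big(|v|^2/(2b^2-2a^2)\big)$. Hence, for $U\ge T$ and $|v|\le\eta T$,
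$$e^{-C\eta}\Lambda_{U/\theta}\le\tau_v\Lambda_U\le e^{C\eta}\Lambda_{\theta U}.$$
For every state $\phi$ we have $S(\psi\|\Lambda_U\phi)=S(\tau_v\psi\|\tau_v\Lambda_U\phi)$. Averaging over $v$ gives
$$I+S(\bar\psi\|\Lambda_{\theta U}\phi)-C\eta\le S(\psi\|\Lambda_U\phi)\le I+S(\bar\psi\|\Lambda_{U/\theta}\phi)+C\eta.\tag{5.2}$$
Taking $\phi=\psi$ shows that $I<\infty$.

*Step 2: changing the resolution.* Let $r,r'\in[\theta^{-1},\theta^2]$. Comparing densities gives
$$\bar\psi\le C\eta^{-d}\Lambda_{rT}\psi.\tag{5.3}$$
On $|u|\le\eta^{-1/4}$ we have $k_{r'}\le e^{C\sqrt\eta}k_r$. Outside this ball, $k_{r'}$ has mass at most $Ce^{-c/\sqrt\eta}$. Thus $\Lambda_{r'T}\psi\le\beta+\gamma$, where
$$\beta=e^{C\sqrt\eta}\Lambda_{rT}\psi,\qquad\gamma\ge0,\qquad\gamma(1)\le Ce^{-c/\sqrt\eta}.$$
By Lemma 3.1(a), the nonnegative function $\chi\mapsto S(\chi\|\beta)-S(\chi\|\beta+\gamma)$ is additive and homogeneous. Its value at $\beta$ is at most $\gamma(1)$, because $D(\beta\|\beta+\gamma)\ge0$. By (5.3), its value at $\bar\psi$ is at most $C\eta^{-d}\gamma(1)$. The same holds with $r$ and $r'$ exchanged, so
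$$\big|S(\bar\psi\|\Lambda_{rT}\psi)-S(\bar\psi\|\Lambda_{r'T}\psi)\big|\le C\sqrt\eta+C\eta^{-d}e^{-c/\sqrt\eta}\le C'\sqrt\eta.\tag{5.4}$$

*Step 3: the limit.* Put $J=I+S(\bar\psi\|\Lambda_T\psi)$, $\omega_0=\Lambda_{T_0}\omega$ and $\widetilde T=(T^2+T_0^2)^{1/2}$. For large $T$ we have $T\le\widetilde T\le\theta T$. So (5.2) and (5.4) give
$$\big|S(\psi\|\Lambda_{\widetilde T}\psi)-J\big|\le C\sqrt\eta.$$

Next apply (5.2) with $U=T$ and $\phi=\omega_0$. The state $\bar\psi$ agrees with $\psi$ on $F$ and satisfies (5.3). So Lemma 5.1 applies to the pair $(\psi,\omega_0)$ at the scales $\theta T$ and $T/\theta$. Since $\omega_0=\omega$ on $F$, combining this with (5.4) gives
$$\big|S(\psi\|\Lambda_T\omega_0)-J-S_F(\psi\|\omega)\big|\le C\sqrt\eta+o(1).$$
Now $\Lambda_T\omega_0=\Lambda_{\widetilde T}\omega$. Subtract the two estimates, let $T\to\infty$, and then let $\eta\to0$. ∎

**Remark 5.3.** The hypothesis on $\psi$ alone holds whenever $\psi(|X|^p)<\infty$ for some $p>0$. Indeed, $u\mapsto\tau_u\psi$ is then Hölder continuous in norm. For $r\ge1$,
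$$h(\psi-r^d\Lambda_1\psi)\le\|\psi-\Lambda_{1/r}\psi\|,$$
which decays as a power of $r$. By (3.3), $S(\psi\|\Lambda_1\psi)<\infty$.

In the next corollary, $\Delta(\psi,\omega)$ denotes the limit of the difference of distances in either scheme. The first scheme is the repeated measurement of $\{f(X),1-f(X)\}$. The second is the Gaussian one, for which we assume $S(\psi\|\Lambda_{T_0}\psi)<\infty$ for some $T_0$. In both, $\Delta(\psi,\omega)=S_F(\psi\|\omega)$ if the distances are eventually finite, and $\Delta(\psi,\omega)=\infty$ otherwise.

**Corollary 5.4 (quantum Jeffrey's rule).** *Let $\mu$ be the distribution of $X$ in $\psi$. Let $\nu=w\mu$ be a probability measure, with $c\le w\le1/c$ for some $c>0$. Among the states $\omega$ in which $X$ has distribution $\nu$, the minimum of $\Delta(\psi,\omega)$ is $-\int\log w\,d\mu$. A state with $\Delta(\psi,\omega)<\infty$ attains it if and only if it agrees on $\mathcal N_X$ with*
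$$\psi\big(w(X)^{1/2}\cdot w(X)^{1/2}\big).$$

*Proof.* The element $w(X)$ is central in $\mathcal N_X$, and $\omega'=\omega(w(X)^{-1}\,\cdot\,)$ is a state on $\mathcal N_X$. Multiplying the reference functional by a positive invertible central element multiplies the relative modular operator by that element. Hence
$$S_F(\psi\|\omega)=S_F(\psi\|\omega')-\int\log w\,d\mu.$$
The first term on the right vanishes exactly when $\omega'=\psi$ on $\mathcal N_X$.

The minimum is attained by $\omega=c\psi+\psi(b\cdot b)$, where $b=(w(X)-c)^{1/2}$. This state has the required restriction, and its distances are eventually finite because $\omega\ge c\psi$. ∎

Suppose $X$ has finite spectrum, with spectral projections $P_i$ satisfying $\psi(P_i)>0$, and let $\lambda_i$ be the weights of $\nu$. By Lemma 4.3(b) or (5.1), the post-measurement states of every minimiser converge in norm to $\sum_i\lambda_i\psi(P_i\cdot P_i)/\psi(P_i)$. This is the quantum Jeffrey rule of [12, 16].

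## 6. Discussion

The entropic description of measurement does not require a normal post-measurement state to exist in the sharp limit. The difference between the distances to two competing descriptions can still converge. Its limit is their relative entropy on the observables that the measurement leaves undisturbed. For geometrically averaged repetitions, recurrence is exactly the condition under which the state actually produced is asymptotically optimal.

The threshold in Theorem 4.10 resembles Pólya's theorem on random walks. The square roots of $m$ commuting effects range over a sphere of dimension $m-1$, and recurrence can first fail in dimension three. This threshold belongs to the averages $R_\varepsilon$, which retain the early steps of the process. Theorem 5.2 has no restriction on the dimension.

In Theorems 4.8 and 5.2 the competing input $\omega$ stays fixed while the limit is taken. For competitors that vary with $\varepsilon$, our result is the uniform bound of Theorem 4.4. We do not claim that exact minimisers over $\mathcal Q_\varepsilon$ approach $R_\varepsilon\psi$. We also leave open whether Theorem 4.8 holds for Cesàro averages, since Lemma 4.3(a) relies on the resolvent identity.
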